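# Ellipsoidal rigidity of distributed optimization and second-order consensus under direction-preserving nonconvex input constraints

Claude

*Autonomous unpublished manuscript*

Nonconvex input constraints in multiagent systems are commonly modeled by an operator that shortens an infeasible input and keeps its direction. This paper shows that the shape of the input sets is then decisive for two basic algorithms: proportional–integral optimization by first-order agents, and proportional–derivative consensus of force-actuated agents. We consider discrete-time agents in dimension at least two whose input sets have Lipschitz radial functions; absolute continuity suffices in the plane. Either algorithm can be tuned to converge globally, for every team drawn from a given family of sets and every fixed connected undirected graph, if and only if the usable parts of all the sets are dilates of one centered ellipsoid. For optimization, the costs are strongly convex with Lipschitz gradients, and a constant preconditioner is allowed. For any other family, there is a team on a single weighted complete graph that has a divergent trajectory for every sampling time and all positive gains. The proof constructs two counter-rotating waves that amplify each other, and a conformal mapping argument shows that only ellipsoids prevent this.

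**Keywords:** multiagent systems, nonconvex input constraints, distributed optimization, integral action, global stability

## 1. Introduction

Distributed optimization asks a team of agents to agree on a minimizer of the sum of their private costs.[1–4] When the decision variable is a physical position, the control input is limited, and the set of available inputs need not be convex. Lin, Ren and Gao[5] modeled such limits by an operator that shortens an infeasible command without changing its direction. With this operator, consensus[5] and distributed optimization[6,7] have been obtained under nonconvex velocity or input constraints. In particular, Shen, Su and Hou[8] treated first-order discrete-time agents on switching balanced graphs, using diminishing stepsizes and a rule that turns the gradient term off during saturation. In these results the shape of the sets plays no role: only their inner and outer radii matter.

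Two natural steps lie beyond Ref. [8]. One is to replace diminishing stepsizes by integral action, which is how the proportional–integral (PI) method[2,3] and EXTRA[4] converge exactly with constant stepsizes. The other is to let the constraint act on a force, as in the quadrotor example that motivates Ref. [8]. For componentwise saturation both steps have been taken. On undirected graphs, linear protocols give global consensus of double integrators,[9,10] and bounded protocols with integral action give global optimal consensus.[11,12] Preserving the direction of a saturated input is also a standard remedy in multivariable control.[13] One might therefore expect both steps to be possible for sets of any shape.

We show that they are not, and we determine the admissible shapes exactly. The dimension is at least two, and the sets satisfy the regularity condition in Assumption 1. Unless their usable parts are dilates of one centered ellipsoid, there is a team on a fixed undirected graph for which no choice of gains makes either algorithm globally convergent (Theorem 1). The same graph defeats every continuous modification of the protocol by terms of lower order, such as additional damping or stable filters. Conversely, dilates of one ellipsoid allow global convergence on every fixed connected undirected graph, for strongly convex costs with Lipschitz gradients (Theorem 2). Thus the square fails, the five-disc set of Ref. [8] fails, and so does a mixture of discs with any noncircular ellipse.

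The closest impossibility results are those of Fuller[14] and of Sussmann and Yang,[15] who showed that saturated linear feedback cannot globally stabilize a chain of three or more integrators. Here each loop contains only two integrators. Safonov and Kulkarni[16] showed that multiplier stability tests can fail for multivariable nonlinearities that are not gradients, and energy gain from non-gradient forces is familiar in physics.[17] In contrast, we prove divergence for each individual non-ellipsoidal family and for all gains. To our knowledge, this classification is new. The convergence half adapts the Popov-type arguments of Refs. [9–12], and our contribution is the divergence half.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $P_C$ is the projection onto a closed convex set $C$. For planar vectors, $x\wedge y=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$, extended bilinearly to $\mathbb C^2$, and $\mathbf n(\theta)=(\cos\theta,\sin\theta)$. For a $2\pi$-periodic function $g$, $\langle g\rangle$ is its mean, $g^\circ=g-\langle g\rangle$, and $\hat g(m)=\langle g(\phi)e^{-\mathrm im\phi}\rangle$. The operator $\partial^{-1}$ sends $g$ to the zero-mean primitive of $g^\circ$. It is bounded from $L^1$ to the space $C^0$ of continuous periodic functions.

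## 2. Preliminaries

An undirected graph on $n$ agents is given by weights $a_{ij}=a_{ji}\ge0$. It is complete if $a_{ij}>0$ for all $i\ne j$. Its Laplacian acts on $(\mathbb R^r)^n$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. For a connected graph, $L$ is positive semidefinite and its kernel consists of the consensus states.

If $W$ is a scalar Fourier multiplier with a real even symbol, then $W$ is self-adjoint. Hence every planar loop $s$ satisfies
$$\langle s\wedge Ws\rangle=0. \tag{1}$$

We use the Schauder–Tychonoff theorem:[18] a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. In a Banach space, it suffices that a nonempty closed convex set be mapped continuously into a compact subset of itself.

## 3. Model and problem statement

Let $U\subset\mathbb R^r$ be compact and contain a ball around the origin. Its *usable part* is $\hat U=\{u:[0,u]\subseteq U\}$, with radial function $\rho_U(v)=\max\{b:bv\in\hat U\}$ on the unit sphere. The constraint operator of Refs. [5–8] is given by $\mathrm S_U(0)=0$ and
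$$\mathrm S_U(u)=\min\{\|u\|,\rho_U(u/\|u\|)\}\,\frac{u}{\|u\|}.$$
An input $u\notin\hat U$ is called saturated.

**Assumption 1** The dimension satisfies $r\ge2$. Each input set is compact and contains a ball around the origin. Its radial function is Lipschitz, or $r=2$ and it is absolutely continuous in the polar angle.

A family of sets is called *ellipsoidal* if there is one positive definite matrix $K$ such that every member has $\hat U=\{u:u^{\mathrm T}K^{-1}u\le b_U\}$ for some $b_U>0$.

With sampling time $T>0$, the first-order agents of Ref. [8] obey
$$x_i(k+1)=x_i(k)+\mathrm S_{U_i}(u_i(k))T. \tag{2}$$
Their task is to converge to the minimizer of $\sum_if_i$. Force-actuated agents, with positions $p_i$ and velocities $q_i$, obey
$$p_i(k+1)=p_i(k)+q_i(k)T,\qquad q_i(k+1)=q_i(k)+\mathrm S_{U_i}(u_i(k))T. \tag{3}$$
Their task is consensus, that is, $p_i-p_j\to0$ and $q_i-q_j\to0$ for all $i,j$.

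**Assumption 2** Each $f_i$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient, where $0<\mu\le\ell$.

**Assumption 3** The graph is fixed, undirected and connected.

Such a graph is a special case of the balanced, jointly strongly connected sequences of Ref. [8]. Our negative results therefore apply to that class as well.

## 4. Main results

### 4.1. Algorithms and model transformations

**(1) Algorithms**

For system (2), let $e_i=\sum_ja_{ij}(x_j-x_i)$. The PI algorithm is
$$u_i(k)=-\kappa_0K\nabla f_i(x_i(k))+\kappa_1e_i(k)+\kappa_2T\sum_{l<k}e_i(l), \tag{4}$$
with positive gains and a positive definite preconditioner $K$. Without constraints, the choice $K=I$, $\kappa_1=1$, $\kappa_2T=1/2$ gives EXTRA. For system (3), the proportional–derivative algorithm is
$$u_i(k)=\sum_ja_{ij}\big[\kappa_1(q_j(k)-q_i(k))+\kappa_2(p_j(k)-p_i(k))\big]. \tag{5}$$

**(2) Model transformations**

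In system (2), put $q=x$ and $p(k)=T\sum_{l<k}x(l)$. Then both closed loops consist of system (3) with a control of the form
$$u_i(k)=-\gamma_i(Lp(k))_i+d_i(k),\qquad\gamma_i>0. \tag{6}$$

**Assumption 4** For each $k$, the remainder $d(k)$ is a continuous function of the history $(p(l),q(l))_{l\le k}$. Moreover, $\|d(k)\|\le C(1+\max_{l\le k}\|q(l)\|)$ with $C$ independent of $k$.

**Remark 1** Assumption 4 covers Eq. (5), and Eq. (4) for any costs with Lipschitz gradients. It also covers damping $-\kappa q_i$ of any strength, stable linear filters of $q$, and arbitrary bounded continuous terms.

On a trajectory with $p$ of order $t^2$ and $q$ of order $t$, the remainder is negligible. This leads to the limit system
$$\ddot p_i=\sigma_i(y_i),\qquad y=-Lp,\qquad \sigma_i(y)=\rho_{U_i}\Big(\frac y{\|y\|}\Big)\frac y{\|y\|}. \tag{7}$$
Each $\sigma_i$ is unchanged by positive scaling of its argument and preserves every plane through the origin. We will construct a planar solution of Eq. (7) that grows like $t^2$, and then show that a true trajectory follows it.

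For a planar set with radial function $\rho(\theta)$, introduce the area coordinate $\xi=\int_0^\theta\rho^2$, with period $P=\int_0^{2\pi}\rho^2$. The boundary point $\Gamma(\xi)=\rho(\theta)\mathbf n(\theta)$ is an absolutely continuous function of $\xi$. For each set, angles are measured from the direction of $g=\int_0^P\Gamma\,\mathrm d\xi$, or from any direction if $g=0$. Counterclockwise motions along the boundary are written as $s=\Gamma\circ\xi$, where $\xi$ belongs to
$$\mathcal M=\{\xi\in C^1(\mathbb R):\ \xi(0)=0,\ \xi(\phi+2\pi)=\xi(\phi)+P,\ \xi'>0\}.$$

For an even continuous $2\pi$-periodic kernel $w$, let $W_ws(\phi)=\langle w(u)[s(\phi+u)-s(\phi)]\rangle_u$. A *base loop* is a solution $s=\Gamma\circ\xi$ of
$$\xi''=-s\wedge F^0,\qquad\langle s\rangle=0,\qquad F^0=\beta+\partial^{-2}W_ws, \tag{8}$$
for some $\beta\in\mathbb R^2$. Base loops will be the profiles of waves traveling around a ring of agents. By Eq. (1), they correspond exactly to the zeros of
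$$\mathcal F_w(\xi,h_0,\beta)=\big(\xi'-h_0+\partial^{-1}(s\wedge F^0),\ \langle s\rangle\big),$$
which maps $\mathcal M\times\mathbb R\times\mathbb R^2$ to $C^0\times\mathbb R^2$.

### 4.2. Main theorems

We begin with three auxiliary lemmas.

**Lemma 1** Let $\mathcal F$ be a $C^1$ map between Banach spaces with $\mathcal F(X_0)=0$ and $D\mathcal F(X_0)$ invertible. Let $\mathcal B$ be a small closed ball around $X_0$. Then $\mathcal F+\mathcal E$ has a zero in $\mathcal B$ whenever $\mathcal E$ is continuous on $\mathcal B$, has relatively compact range, and is uniformly small enough.

**Proof** By the inverse function theorem, $X\mapsto\mathcal F^{-1}(-\mathcal E(X))$ maps $\mathcal B$ continuously into a compact subset of $\mathcal B$. It therefore has a fixed point. □

**Lemma 2** The map $\xi\mapsto\Gamma\circ\xi$ is $C^1$ from $\mathcal M$ to $L^1$, with derivative $\tilde\xi\mapsto\Gamma'(\xi)\tilde\xi$.

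**Proof** A change of variables gives $\|f\circ\xi\|_1\le\|f\|_1/\min\xi'$. Approximating $\Gamma'$ in $L^1$ by continuous functions, we see that $\xi\mapsto\Gamma'\circ\xi$ is continuous into $L^1$. Now use $\Gamma(\xi+\tilde\xi)-\Gamma(\xi)=\tilde\xi\int_0^1\Gamma'(\xi+u\tilde\xi)\,\mathrm du$. □

**Lemma 3** Let Assumption 1 hold, with $r\ge3$, and let $\{U,U'\}$ be non-ellipsoidal. There is a plane through the origin in which the two sections form a non-ellipsoidal family. It can be chosen so that $\rho_U$ and $\rho_{U'}$, as functions on the sphere, are differentiable at almost every point of its unit circle.

**Proof** Suppose the sections were ellipsoidal in every plane. The squared gauges of $\hat U$ and $\hat U'$ would satisfy the parallelogram law, and so would be quadratic forms.[19] Their ratio would be constant on every great circle, hence constant. This is a contradiction. The planes with non-ellipsoidal sections thus form a nonempty set, which is open by continuity. By the theorems of Rademacher and Fubini, almost every plane has the differentiability property. □

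In Lemmas 4–6 we work in this plane, or in $\mathbb R^2$ if $r=2$.

**Lemma 4** For every sufficiently small kernel $w$, the map $\mathcal F_w$ has a zero at which its derivative is invertible.

**Proof** By Lemma 2, $\mathcal F_w$ is $C^1$ jointly in $w$ and its arguments. By the implicit function theorem, it suffices to treat $w=0$.

*Existence.* If $g=0$, take $\xi=P\phi/2\pi$ and $\beta=0$. Otherwise $g$ lies on the first axis, so $v(\xi)=\int_0^\xi\Gamma^{(2)}$ is $P$-periodic. It increases from $0$ to some $\bar v$ on the upper half of the boundary and returns to $0$ on the lower half. For $A,B>0$, let $\xi$ be the increasing solution of
$$\xi'^2=A\,(1-v(\xi)/\bar v)+B\,v(\xi)/\bar v,\qquad\xi(0)=0.$$
Then $\xi''=-s\wedge\beta$ with $\beta=((B-A)/2\bar v,\,0)$.

The integral of $s$ over one turn is $\int_0^P\Gamma\,\mathrm d\xi/\xi'$. Its second component is $\oint\mathrm dv/\xi'=0$. Its first component tends to $+\infty$ as $A\to0$ with $B=1$, because $v=O(\xi^2)$ and $\Gamma^{(1)}>0$ near $\xi=0$. Similarly, it tends to $-\infty$ as $B\to0$ with $A=1$. Hence it vanishes for some ratio $A/B$. Scaling $(A,B)$ makes the period $2\pi$.

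*Invertibility.* The derivative is a compact perturbation of the isomorphism $(\tilde\xi,\tilde h_0,\tilde\beta)\mapsto(\tilde\xi'-\tilde h_0,\tilde\beta)$, since $C^1$ embeds compactly in $C^0$. It suffices to prove injectivity. A vector in the kernel satisfies
$$\langle\Gamma'(\xi)\tilde\xi\rangle=0,\qquad\tilde\xi''=-\tilde\xi\,\Gamma'(\xi)\wedge\beta-s\wedge\tilde\beta.$$
Put $\zeta=\tilde\xi/\xi'$. Using $\xi'''=-\xi'\,\Gamma'(\xi)\wedge\beta$ and integration by parts, we obtain
$$(\xi'^2\zeta')'=-\xi'\,s\wedge\tilde\beta,\qquad\langle s\zeta'\rangle=0. \tag{9}$$
If $\tilde\beta=0$, then $\xi'^2\zeta'$ is constant. Since $\zeta$ is periodic and $\zeta(0)=0$, we get $\zeta=0$, and the vector is zero.

Suppose $\tilde\beta\ne0$. Integrating Eq. (9) gives $g\wedge\tilde\beta=0$. If $g\neq0$, then $\tilde\beta$ lies on the first axis. If $g=0$, then $\xi'$ is constant, and we rotate the axes to achieve the same, defining $v$ from the new axis. In both cases $\xi'^2$ is an affine function of $v$, and $\xi'^2\zeta'$ is a nonconstant affine function of $v$. Thus $\zeta'=\psi(v)$ with $\psi$ linear fractional and not identically zero. As $\langle\zeta'\rangle=0$, $\psi$ is not constant, so it is strictly monotone.

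Let $\theta_\pm(v)\in(0,\pi)$ be the absolute polar angles of the two boundary points at level $v$. Both increase with $v$. Hence $J(v)=\cot\theta_+(v)+\cot\theta_-(v)$ decreases strictly and has one zero $v_0$. Changing variables on the two arcs gives
$$0=2\pi\big\langle s^{(1)}(\zeta'-\psi(v_0))\big\rangle=\int_0^{\bar v}\big(\psi(v)-\psi(v_0)\big)\frac{J(v)}{\xi'}\,\mathrm dv.$$
The integrand has one strict sign for $v\ne v_0$, which is a contradiction. □

We call the base loops given by Lemma 4 with $w\ge0$ *admissible*. The next lemma is where the shape enters.

**Lemma 5** If the planar family $\{U,U'\}$ is not ellipsoidal, there are admissible loops $s_1$ of $U$ and $s_2$ of $U'$, and integers $m,l\ge1$, such that
$$\hat s_1(m)\wedge\hat s_2(l)\ne0. \tag{10}$$

**Proof** Suppose not. Every loop has a nonzero coefficient of positive order. Hence all such coefficients, of all admissible loops of both sets, are complex multiples of one vector $v\in\mathbb C^2$. The loops are not contained in a line, so $z\mapsto zv+\bar z\bar v$ is a real-linear isomorphism from $\mathbb C$ onto the plane. We use it as a coordinate.

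Each admissible loop is now the boundary value of a function $S(z)=\sum_{m\ge1}c_mz^m$ that is holomorphic in the unit disc and continuous on its closure. It is injective on the circle. By the argument principle, it maps the disc conformally onto the interior of the usable part of its set. In particular $c_1\ne0$, and $0$ is the only zero of $S$.

Fix one of the two sets. Two such conformal maps differ by a rotation of the disc, and the normalization $\xi(0)=0$ makes the rotation trivial. So the admissible loop $s$ does not depend on $w$. Subtract the equations (8) for $w=\kappa$ and $w=\kappa(1+\cos mu)$, with $\kappa>0$ small. This shows that the $m$th harmonic of $s$, plus a constant vector, is everywhere parallel to $s$. Thus, for every $m\ge1$, there is $b_m\in\mathbb C$ such that
$$N_m(z)=(c_mz^m+b_m)/S(z)$$
is real on the unit circle.

The function $N_m$ is holomorphic in the disc except for at most a simple pole at $0$. It follows that $N_m=\alpha_m/z+\alpha_m'+\bar\alpha_mz$ with $\alpha'_m$ real. Moreover $N_1\not\equiv0$, and
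$$(c_mz^m+b_m)N_1=(c_1z+b_1)N_m.$$
If $\alpha_1=0$, then $N_1$ is constant and $S$ is linear. If $\alpha_1\ne0$, comparing the coefficients of $z^{m+1}$ gives $c_m=0$ for $m\ge2$, and again $S$ is linear. Both usable parts are therefore centered discs in the same linear coordinate, contrary to the hypothesis. □

**Lemma 6** Let the planar family $\{U,U'\}$ be non-ellipsoidal. There are a team with sets in $\{U,U'\}$, a complete undirected graph, a number $\lambda>1$, and a $C^2$ solution $p^*$ of Eq. (7) on $(0,\infty)$ such that
$$p^*(\lambda t)=\lambda^2p^*(t),\qquad y_i^*(t)\wedge\dot y_i^*(t)\ne0\quad\text{for all }i,t,$$
where $y^*=-Lp^*$.

**Proof** Take the loops and integers of Lemma 5, with kernels $w_1,w_2$. We use two rings $\nu=1,2$ of $N$ agents each, with sets $U$ and $U'$. The other ring is denoted by $\bar\nu$. The waves have frequencies $\omega_1=l$ and $\omega_2=-m$, so they rotate in opposite directions.

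*Step 1: the wave equations.* Let $\delta,\eta>0$ be small and put $\epsilon=\delta\eta$. Let $N\ge2ml$ be a multiple of $ml$, and put $\tau_j=2\pi j/N$. The operator $G=(1-\eta\partial^2)^{-1}$ is averaging against the even positive kernel
$$g_\eta(u)=\frac{\pi\cosh((\pi-|u|)/\sqrt\eta)}{\sqrt\eta\,\sinh(\pi/\sqrt\eta)},\qquad|u|\le\pi.$$
This kernel has mean one and concentrates at $0$ as $\eta\to0$. Also, $\eta^{-1}(G-1)=\partial^2G$. Define
$$\Omega_\nu=\eta^{-1}g_\eta+\eta w_\nu,\qquad\chi_1(u)=1+\tfrac12\cos(mlu+\varphi),\qquad\chi_2(u)=\chi_1(-u).$$
For constants $c_1,c_2>0$ and a pair of loops $s=(s_1,s_2)$, put
$$\begin{aligned}\mathcal L_\nu s(\phi)={}&\frac1N\sum_{j=1}^N\Omega_\nu(\omega_\nu\tau_j)\big[s_\nu(\phi+\omega_\nu\tau_j)-s_\nu(\phi)\big]\\&+\frac{\epsilon c_\nu}N\sum_{j=1}^N\chi_\nu(\tau_j)\big[s_{\bar\nu}(\omega_{\bar\nu}(\phi/\omega_\nu+\tau_j))-s_\nu(\phi)\big].\end{aligned}$$
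This function is $2\pi$-periodic, because $\chi_\nu$ and the grid are invariant under the shift $2\pi/\omega_\nu$. Let $\mathcal D_\nu=(\partial+\epsilon/\omega_\nu)(\partial+2\epsilon/\omega_\nu)$. We seek periodic loops with $Z_\nu\wedge Z_\nu'>0$ and
$$\mathcal D_\nu Z_\nu=\mathcal L_\nu s,\qquad s_\nu=\sigma_\nu(Z_\nu). \tag{11}$$

Such loops prove the lemma. Indeed, put $\mu_\nu=1/(\omega_\nu^2c_\nu)$ and $Y_{\nu,i}(\tau)=\mu_\nu Z_\nu(\omega_\nu(\tau+\tau_i))$. Choose the weights
$$a_{(\nu,i),(\nu,j)}=\frac{\Omega_\nu(\omega_\nu(\tau_j-\tau_i))}{Nc_\nu},\qquad a_{(\nu,i),(\bar\nu,j)}=\frac{\epsilon\,\chi_\nu(\tau_j-\tau_i)}N.$$
They are positive and symmetric, and Eq. (11) becomes $(\partial+\epsilon)(\partial+2\epsilon)Y=-L\sigma(Y)$. Let $\Pi$ be the unique periodic solution of $(\partial+\epsilon)(\partial+2\epsilon)\Pi=\sigma(Y)$. Uniqueness gives $Y=-L\Pi$. Then $p^*(t)=\epsilon^2t^2\,\Pi(\epsilon^{-1}\ln t)$ has the required properties, with $\lambda=e^{2\pi\epsilon}$.

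*Step 2: the reduced problem.* The unknown is $X=(\xi_\nu,h_{0\nu},\beta_\nu,c_\nu)_{\nu=1,2}$, with $s_\nu=\Gamma_\nu\circ\xi_\nu$. Define
$$\mathcal X_\nu s(\phi)=\big\langle\chi_\nu(u)\,s_{\bar\nu}(\omega_{\bar\nu}(\phi/\omega_\nu+u))\big\rangle_u,\qquad H_\nu=-\frac3{\omega_\nu}\partial^{-1}s_\nu+c_\nu\partial^{-2}(\mathcal X_\nu s-s_\nu),$$
$$\mathcal F(X)=\big(\mathcal F_{w_\nu}(\xi_\nu,h_{0\nu},\beta_\nu),\ \langle s_\nu\wedge H_\nu\rangle\big)_{\nu=1,2}.$$
By Lemma 2, $\mathcal F$ is $C^1$. We evaluate its last components at the two admissible loops.

The closed curve $\partial^{-1}s_\nu$ has a tangent that turns once, strictly counterclockwise. It is therefore convex and encloses a positive area, so $\Lambda_\nu=-\langle s_\nu\wedge\partial^{-1}s_\nu\rangle>0$. The functions $\mathcal X_1s$ and $\mathcal X_2s$ are pure harmonics of orders $m$ and $l$, and
$$\langle s_1\wedge\mathcal X_1s\rangle=-\langle s_2\wedge\mathcal X_2s\rangle=Q,\qquad Q=\tfrac12\operatorname{Re}\big[e^{\mathrm i\varphi}\,\hat s_1(m)\wedge\hat s_2(l)\big].$$
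By Eq. (10), we can fix $\varphi$ so that $Q>0$. Using Eq. (1), we get
$$\langle s_1\wedge H_1\rangle=\frac{3\Lambda_1}l-\frac{c_1Q}{m^2},\qquad\langle s_2\wedge H_2\rangle=-\frac{3\Lambda_2}m+\frac{c_2Q}{l^2}. \tag{12}$$
Both expressions vanish at positive values of $c_1$ and $c_2$. This gives a zero $X_0$ of $\mathcal F$. The derivative at $X_0$ is block triangular, and it is invertible by Lemma 4 and Eq. (12). Fix a ball $\mathcal B$ as in Lemma 1 on which $\xi_\nu'$ and $c_\nu$ are bounded away from zero.

*Step 3: expansion of the exact equations.* Below, $o(1)$ denotes a term that tends to zero uniformly on $\mathcal B$ when $\delta$ is fixed, first $N\to\infty$, and then $\eta\to0$. Define
$$F_\nu=\beta_\nu+\eta^{-1}\big[(1-\eta\partial^2)\mathcal D_\nu^{-1}(\mathcal L_\nu s)^\circ-s_\nu^\circ\big].$$
The differential equation in Eq. (11) follows from the two equations
$$Z_\nu-\eta Z_\nu''=s_\nu+\eta F_\nu, \tag{13}$$
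$$2\epsilon\mu_\nu\langle Z_\nu\rangle=\langle s_{\bar\nu}\rangle-\langle s_\nu\rangle. \tag{14}$$
The first gives its nonzero Fourier modes, and the second gives its mean.

The loops $s_\nu$ with $X\in\mathcal B$ are equicontinuous. Hence, as $N\to\infty$, the Riemann sums $\mathcal L_\nu s$ converge uniformly to
$$\partial^2Gs_\nu+\eta W_{w_\nu}s_\nu+\epsilon c_\nu(\mathcal X_\nu s-s_\nu).$$
On continuous functions of mean zero, the Neumann series gives, in operator norm,
$$\partial^2\mathcal D_\nu^{-1}=1-\frac{3\epsilon}{\omega_\nu}\partial^{-1}+O(\epsilon^2),\qquad(1-\eta\partial^2)\mathcal D_\nu^{-1}=\partial^{-2}+O(\eta).$$
With $F_\nu^0$ as in Eq. (8), it follows that
$$F_\nu=F_\nu^0+\delta H_\nu+o(1). \tag{15}$$

*Step 4: solution of the exact equations.* We omit the index $\nu$. Let $\theta$ be the polar angle corresponding to $\xi$, and put $Z=R\,\mathbf n(\theta)$ with $R>0$. Then $\sigma(Z)=s$. Consider the system
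$$R=G\big[\rho(\theta)+\eta(F^{\mathrm T}\mathbf n(\theta)-h^2/R^3)\big],\qquad h=h_0-\partial^{-1}(Z\wedge F), \tag{16}$$
$$\xi'=h\,\rho(\theta)^2/R^2,\qquad\langle Z\wedge F\rangle=0. \tag{17}$$
These equations give $R^2\theta'=h>0$ and $h'=-Z\wedge F$. Since
$$Z''=(R''-h^2/R^3)\,\mathbf n(\theta)+(h'/R)\,\mathbf n(\theta+\pi/2),$$
they imply both components of Eq. (13).

For small $\eta$ and large $N$, Eq. (16) is a contraction in $R$ on the ball $\|R-\rho(\theta)\|_\infty\le\frac12\min\rho$. Indeed, $\|G\|=1$, the terms containing $R$ carry a factor $\eta$, and $(G-1)\rho(\theta)=o(1)$. Its solution depends continuously on $X$ and satisfies $Z=s+o(1)$. Three groups of equations for $X$ remain.

(i) By Eq. (15), the first equation in Eq. (17) reads
$$\xi'-h_0+\partial^{-1}(s\wedge F^0)=O(\delta)+o(1).$$
For fixed parameters, the right-hand side ranges over a bounded equicontinuous set. This holds because it is built from $\rho(\theta)$ and from the uniformly Lipschitz functions $R$, $h$ and $\partial^{-1}(s\wedge F^0)$.

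(ii) The two equations (14) are equivalent to
$$\langle s_2\rangle-\langle s_1\rangle=2\epsilon\mu_1\langle Z_1\rangle,\qquad\sum_\nu\mu_\nu\langle s_\nu\rangle=\sum_\nu\mu_\nu\langle s_\nu-Z_\nu\rangle.$$
Solving for the means on the left puts them in the form $\langle s_\nu\rangle=\psi_\nu(X)$ with $\psi_\nu=o(1)$.

(iii) By Eqs. (1) and (15),
$$\delta^{-1}\langle Z\wedge F\rangle=\delta^{-1}\langle s\rangle\wedge\beta+\langle s\wedge H\rangle+o(1).$$
Using (ii), replace $\langle s\rangle$ here by $\psi$. The second equation in Eq. (17) becomes $\langle s\wedge H\rangle=o(1)$.

The whole system is therefore $\mathcal F(X)+\mathcal E(X)=0$. The map $\mathcal E$ is continuous, has relatively compact range, and has size $O(\delta)+o(1)$. Choose $\delta$ small, then $\eta$ small, then $N$ large. Lemma 1 gives a solution. □

The last lemma provides the convergence half of the classification.

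**Lemma 7** Let Assumptions 2 and 3 hold. Replace $\mathrm S_{U_i}$ by $P_{C_i}$, where $C_i$ is closed, convex and contains a ball around the origin. Suppose
$$\kappa_1\ge2\kappa_2T>0,\qquad T(\kappa_0\ell+\kappa_1\|L\|)\le1.$$
Then algorithm (4) with $K=I$ converges to the minimizer from all initial positions. Algorithm (5), for which we set $\kappa_0=0$, reaches consensus from all initial states.

**Proof** Put $C=\prod_iC_i$ and $s=P_C(u)$, and let a superscript $+$ denote the next step. The function $\Phi(u)=\max_{c\in C}(c^{\mathrm T}u-\frac12\|c\|^2)$ is convex, nonnegative and coercive. Its gradient $P_C$ is $1$-Lipschitz, so
$$\Phi(u^+)-\Phi(u)\le s^{+\mathrm T}(u^+-u)-\tfrac12\|s^+-s\|^2.$$
In both cases,
$$u^+-u=-T(\kappa_0E+\kappa_1L)s-\kappa_2TLq \tag{18}$$
for a symmetric matrix $\mu I\preceq E\preceq\ell I$. Here $E$ is an averaged Hessian, or a limit of averaged Hessians of mollified costs.

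Put $M=\kappa_0E+(\kappa_1-\kappa_2T)L$ and $V=\Phi(u)+\frac{\kappa_2}2q^{+\mathrm T}Lq^+$. Then
$$V^+-V\le-Ts^{+\mathrm T}Ms+\tfrac12\kappa_2T^2s^{+\mathrm T}Ls^+-\tfrac12\|s^+-s\|^2\le-\tfrac T2s^{\mathrm T}Ms.$$
The last step uses the polarization identity, $TM\preceq I$ and $M\succeq\kappa_2TL$. Hence $u$ is bounded and $s^{\mathrm T}Ms\to0$.

If $\kappa_0>0$, then $s\to0$. If $\kappa_0=0$, then $Ls\to0$ and $\sum_iu_i=0$, so $\|s\|^2\le s^{\mathrm T}u\to0$. In either case $u\to0$, because $0$ is interior to $C$. Equation (18) now gives $Lq\to0$. For algorithm (5), it follows that $Lp\to0$. For algorithm (4), $\sum_i\nabla f_i(x_i)=-\kappa_0^{-1}\sum_iu_i\to0$, and Assumption 2 gives convergence to the minimizer. □

**Theorem 1** Let $U$ and $U'$, possibly equal, satisfy Assumption 1, and suppose $\{U,U'\}$ is not ellipsoidal. For every sufficiently large $n$, there are sets $U_i\in\{U,U'\}$ and a weighted complete undirected graph on $n$ agents with the following properties.

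(1) For every $T>0$, all $\gamma_i>0$ and every remainder satisfying Assumption 4, system (3) with Eq. (6) has a solution on which all inputs are always saturated and, for some $c>0$,
$$\max_{i,j}\|q_i(k)-q_j(k)\|\ge ck,\qquad\max_{i,j}\|p_i(k)-p_j(k)\|\ge ck^2.$$

(2) Take any $T>0$, any positive gains and preconditioner in Eq. (4), and any costs with Lipschitz gradients. There are initial positions and vectors $b_i$ with $\sum_ib_i=0$ such that, for the costs $f_i(x)+b_i^{\mathrm T}x$, the diameter of the team grows linearly in time.

**Proof** Take the plane of Lemma 3, and the graph and solution of Lemma 6. An agent can be split into two copies with the same trajectory, each carrying half of its edge weights and joined by a new edge. Since $\sigma_i$ is scale invariant, $p^*$ remains a solution. This gives every larger $n$.

*Step 1: linearization.* The matrices $B_i(t)=D\sigma_i(y_i^*(t))$ exist almost everywhere and are integrable on $[1,\lambda]$. We claim that, as $\varrho\to0$,
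$$\int_1^\lambda\sup_{\|z\|\le\varrho}\big\|\sigma_i(y_i^*+z)-\sigma_i(y_i^*)-B_iz\big\|\,\mathrm dt=o(\varrho). \tag{19}$$
The polar angle of $y_i^*$ has a nonvanishing derivative, so it can be used as the integration variable. For $r\ge3$, the claim follows from Lemma 3 and dominated convergence. For $r=2$, write $\sigma_i(y)=\Sigma(\arg y)$ with $\Sigma$ absolutely continuous. The integral is then at most
$$C\int_{|u|\le C\varrho}\|\Sigma'(\cdot+u)-\Sigma'\|_1\,\mathrm du+O(\varrho^2)=o(\varrho).$$

*Step 2: one period.* For large $t_0$, put $t_j=\lambda^jt_0$ and $k_j=\lceil(t_j-t_0)/T\rceil$. Let $X^*=(p^*(1),\dot p^*(1))$. Given a sequence $z=(z_j)$ of small vectors, run the closed loop, but at each time $k_j$ reset the state so that $(p/t_j^2,q/t_j)=X^*+z_j$. Write $X^*+\mathcal P_j(z)$ for the rescaled state reached at $k_{j+1}$ before resetting. The map $\mathcal P_j$ depends continuously on $z_0,\dots,z_j$.

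Define $\tilde p$ on $[1,\lambda]$ by the initial data $X^*+z_j$ and
$$\ddot{\tilde p}_i(t)=\mathrm S_{U_i}(u_i(k)),\qquad k=k_j+\lfloor(t-1)t_j/T\rfloor.$$
If rounding requires it, run the loop for one additional step before the reset. The applied inputs are bounded, so $q(k)=O(t_j)$ and $d(k)=O(t_j)$. Moreover, $(p(k)/t_j^2,q(k)/t_j)$ differs from $(\tilde p(t),\dot{\tilde p}(t))$ by $O(1/t_j)$. Consequently,
$$u_i(k)=\gamma_it_j^2\big[-(L\tilde p(t))_i+O(1/t_j)\big].$$
All constants are independent of $j$, $t_0$ and $z$.

Put $\Delta=\tilde p-p^*$ and $\varrho=\|z_j\|+1/t_j$. For small $\varrho$, all inputs are saturated as long as $\|\Delta\|\le C_1\varrho$, because no $y_i^*$ vanishes. On that interval, Eq. (19) gives
$$\ddot\Delta=-\operatorname{diag}(B_i)L\Delta+\mathcal R,\qquad\|\mathcal R\|_1\le C_2/t_j+o(\varrho).$$
Variation of constants yields $\|\Delta\|+\|\dot\Delta\|\le C_3\varrho+o(\varrho)$, with $C_2$ and $C_3\ge1$ independent of $C_1$. Taking $C_1=2C_3$, we see that the bound holds on all of $[1,\lambda]$. Thus
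$$\|\mathcal P_j(z)-\mathcal Az_j\|\le C/t_j+o(\|z_j\|+1/t_j), \tag{20}$$
where $\mathcal A$ is the transition matrix of the linear equation, followed by the rescaling $\operatorname{diag}(\lambda^{-2}I,\lambda^{-1}I)$.

*Step 3: removal of the resets.* We use the Lyapunov–Perron construction. Choose $\vartheta\in(1/\lambda,1)$ that is not the modulus of an eigenvalue of $\mathcal A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\vartheta$. With $\mathcal N_j=\mathcal P_j(z)-\mathcal Az_j$, define
$$(\mathcal Tz)_j=\sum_{0\le l<j}\mathcal A^{j-1-l}\Pi_-\mathcal N_l-\sum_{l\ge j}\mathcal A^{j-1-l}\Pi_+\mathcal N_l.$$
The set $\mathcal K=\{z:\|z_j\|\le\kappa\vartheta^j\text{ for all }j\}$ is convex and compact in the product topology. The series converge uniformly on $\mathcal K$, so $\mathcal T$ is continuous. By Eq. (20),
$$\|(\mathcal Tz)_j\|\le C'\big[1/t_0+o(\kappa+1/t_0)\big]\vartheta^j.$$
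Choose $\kappa$ small and then $t_0$ large. Then $\mathcal T$ maps $\mathcal K$ into itself and has a fixed point.

At the fixed point, $z_{j+1}=\mathcal P_j(z)$, so the resets change nothing and we have a true solution. Its rescaled state stays uniformly close to $(p^*,\dot p^*)$. Since $Lp^*$ and $L\dot p^*$ do not vanish on $[1,\lambda]$, statement (1) follows.

For statement (2), apply statement (1) with $\gamma_i=\kappa_2$ and $d_i=-\kappa_0K\nabla f_i(q_i)-\kappa_1(Lq)_i$. Put $b_i=(\kappa_2/\kappa_0)K^{-1}(Lp(0))_i$. These vectors sum to zero, and $x=q$ solves Eqs. (2) and (4) for the modified costs. □

**Theorem 2** Fix $T>0$, and let $\mathcal U$ be a nonempty family of sets satisfying Assumption 1. A network means a finite team with sets in $\mathcal U$, repetitions allowed, on a graph satisfying Assumption 3. The following statements are equivalent.

(1) The family $\mathcal U$ is ellipsoidal.

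(2) For every network and all $0<\mu\le\ell$, there are positive gains and a preconditioner for which algorithm (4) converges to the minimizer, from all initial positions and for all costs satisfying Assumption 2.

(3) For every network, there are positive gains for which algorithm (5) reaches consensus from all initial states.

**Proof** Suppose $\mathcal U$ is ellipsoidal with matrix $K$, and use $K$ as the preconditioner. In the coordinates $K^{-1/2}x$, every $\mathrm S_{U_i}$ is the projection onto a centered ball. The preconditioner becomes $I$, and the costs still satisfy Assumption 2 with other constants. Lemma 7 gives statements (2) and (3).

Otherwise, $\mathcal U$ contains a non-ellipsoidal pair, possibly with equal members. Theorem 1 then contradicts both statements, since adding linear terms preserves Assumption 2. □

**Remark 2** Under Assumptions 2 and 3, Lemma 7 also repairs the algorithms for arbitrary shapes. Each agent can first project its command onto a closed convex neighborhood of the origin contained in $U_i$, on which $\mathrm S_{U_i}$ is the identity. The proof of Lemma 7 is valid for $r=1$ too, where $\mathrm S_U$ is itself a projection. The instability is therefore invisible in a scalar analysis such as the one in Ref. [8].

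**Remark 3** Theorem 1 asserts that divergent trajectories exist, not that they are typical. Its graph depends on the sets, and we give no estimate of its size. Anti-windup and gain-scheduling schemes that change the leading term of Eq. (6) are outside its scope. It does not conflict with Ref. [8], whose algorithm has no integral action.

## 5. Analytical examples

The following examples are exact calculations rather than simulations.

*The square.* Let $U$ have vertices $\pm1,\pm\mathrm i$. Here $g=0$, and the base loop for $w=0$ runs along the boundary at constant speed:
$$s(\phi)=\frac8{\pi^2}\sum_{j\equiv1\ (\mathrm{mod}\ 4)}\frac{e^{\mathrm ij\phi}}{j^2}.$$
As vectors in $\mathbb C^2$, its coefficients are $\hat s(1)=\frac4{\pi^2}(1,-\mathrm i)$ and $\hat s(3)=\frac4{9\pi^2}(1,\mathrm i)$. Thus Eq. (10) holds with $m=3$ and $l=1$, and the second ring runs backward at three times the frequency of the first. On the resulting graph, direction-preserving scaling admits divergence for all gains. Projection onto the same square, which is componentwise clipping in the axes of the square, gives global convergence by Lemma 7.

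*Five discs.* The example in Ref. [8] uses the union of the unit discs centered at $0$ and $(\pm1,\pm1)$. Its radial function is
$$\rho(\theta)=\cos\theta+\sin\theta+\sqrt{\sin2\theta},\qquad0\le\theta\le\pi/2,$$
extended with period $\pi/2$. This function is absolutely continuous and the set is not an ellipse, so Theorem 1 applies.

*Discs and ellipses.* Let $U$ be the unit disc, and let $U'$ be a centered ellipse with semiaxes $1$ and $b\ne1$. The base loops are $(\cos\phi,\sin\phi)$ and $(\cos\phi,b\sin\phi)$, so $\hat s_1(1)\wedge\hat s_2(1)=\mathrm i(1-b)/4\ne0$. Teams of either type alone can always be tuned to converge. Some mixed team cannot, however close $b$ is to $1$.

## 6. Conclusion

For input sets satisfying Assumption 1, we have determined when PI optimization of strongly convex smooth costs and linear second-order consensus survive the direction-preserving constraint operator on all fixed connected undirected graphs. This happens exactly when the usable parts of the sets are dilates of one centered ellipsoid. For every other family, some network carries two counter-rotating waves that grow without bound, and no choice of gains removes them. The smallest network on which this occurs for a given set, and the size of the set of divergent initial states, remain open.

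## References

[1] Nedić A and Ozdaglar A 2009 *IEEE Trans. Autom. Control* **54** 48

[2] Wang J and Elia N 2011 *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, Orlando, USA, p. 3800

[3] Kia S S, Cortés J and Martínez S 2015 *Automatica* **55** 254

[4] Shi W, Ling Q, Wu G and Yin W 2015 *SIAM J. Optim.* **25** 944

[5] Lin P, Ren W and Gao H 2017 *IEEE Trans. Autom. Control* **62** 5788

[6] Lin P, Ren W, Yang C H and Gui W H 2019 *IEEE Trans. Autom. Control* **64** 2575

[7] Lin P, Xu J, Ren W, Yang C H and Gui W H 2021 *IEEE Trans. Autom. Control* **66** 5569

[8] Shen X Y, Su S and Hou H L 2021 *Chin. Phys. B* **30** 120507

[9] Meng Z, Zhao Z and Lin Z 2013 *Syst. Control Lett.* **62** 132

[10] Yang T, Meng Z, Dimarogonas D V and Johansson K H 2014 *Automatica* **50** 499

[11] Xie Y and Lin Z 2017 *Syst. Control Lett.* **102** 104

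[12] Yang T, Wan Y, Wang H and Lin Z 2018 *Automatica* **97** 182

[13] Campo P J and Morari M 1990 *Comput. Chem. Eng.* **14** 343

[14] Fuller A T 1969 *Int. J. Control* **10** 457

[15] Sussmann H J and Yang Y 1991 *Proceedings of the 30th IEEE Conference on Decision and Control*, Brighton, UK, p. 70

[16] Safonov M G and Kulkarni V V 2000 *Int. J. Robust Nonlinear Control* **10** 1025

[17] Berry M V and Shukla P 2012 *J. Phys. A: Math. Theor.* **45** 305201

[18] Deimling K 1985 *Nonlinear Functional Analysis* (Berlin: Springer)

[19] Jordan P and von Neumann J 1935 *Ann. Math.* **36** 719
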